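\documentclass[11pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\setlist{leftmargin=*,topsep=0.2em,itemsep=0.1em}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Eb}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Jd}{J_{\mathrm{drop}}}

\title{Near-optimal value-of-information routing\\ for block-sparse attention\\[0.3em]
\large Gating on a forecast of the softmax normaliser}
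\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block-sparse selector must decide which key blocks to read while it is still unsure how much softmax mass each one holds. We solve this value-of-information problem up to an absolute constant when the posterior is independent across blocks. For a tile of $R$ queries sharing their reads, we give a router whose read cost plus mean squared attention-output error is within a constant factor of that of \emph{every} adaptive randomised algorithm with \emph{any} estimator, on every such posterior. Errors are worst-case over bounded values. The constant does not depend on context length, tile size, noise level or target accuracy. The router forecasts each row's softmax normaliser, reads the blocks that are large against these forecasts, revises the forecasts that fall short, and finishes with one clipped importance sample. It uses $O(1+\log R)$ rounds of reads in expectation, and we prove that a constant-factor guarantee needs $\Omega(\log R)$. A deterministic version, which runs plain softmax on the kept blocks, is within a factor $24$ of optimal for read cost plus dropped mass. Selectors that decide from scores alone, cutoff-margin gating among them, can lose an unbounded factor even under Gaussian score noise.
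\end{abstract}

\section{Introduction}

Block-sparse attention scores key blocks from cheap summaries and reads only a few of them. The scores are noisy, so some queries need more reads than others. \citet{rossi} proposed to treat this allocation as a \emph{value-of-information} decision. That paper's router doubles the budget of the query tiles whose top-$k$ cutoff is closest to a tie, and its analysis places an independent Gaussian posterior on each block.

The analysis leaves three gaps. Its loss is top-$k$ identification, whereas the network consumes the attention output. Its bound becomes trivial when noise dominates the score spacings, which is the regime measured in that paper. Its comparator can only choose between two top-$k$ sets. Behind all three is one question: \emph{given what the selector knows, what is the best achievable trade-off between blocks read and output error, and which rule achieves it?}

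The question is hard because the value of a block depends on the softmax normaliser, which depends on all the unread blocks. Every row of a tile has its own normaliser, and every read changes what is known about all of them. A competitor may also sample, reweight, or extrapolate from the values it has seen.

\textbf{This paper.} We answer the question up to a constant, for arbitrary independent posteriors. Let $W_{rb}$ be the unnormalised mass of block $b$ for row $r$, and let $S$ be the set read so far. The signal to gate on is the truncated forecast
\begin{equation}\label{eq:forecast}
F_r(S,z)\;=\;\sum_{b\in S}\frac{W_{rb}}{z}\;+\;\sum_{b\notin S}\Eb\min\Bigl\{1,\frac{W_{rb}}{z}\Bigr\},
\end{equation}
where $\Eb$ averages over the posterior of an unread block. Each row picks the scale $z$ at which its forecast is $1/2$ and bids for blocks at that scale. It raises its bids only if the blocks just read bring the forecast below $1/4$.

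\textbf{Contributions.}
\begin{enumerate}
\item A router within an absolute constant of every policy for read cost plus output error (Theorem~\ref{thm:main}). A mixture of such routers matches any policy, up to that constant, in cost and in the error of every row at once (Corollary~\ref{cor:rows}).
\item A deterministic version that leaves the softmax unchanged and is within a factor $24$ of optimal for dropped mass (Theorem~\ref{thm:drop}).
\item A tight bound on feedback: $\Theta(\log R)$ expected rounds are sufficient and necessary for a constant factor. One round is insufficient even for a single row with Gaussian noise (Theorem~\ref{thm:rounds}).
\end{enumerate}

\section{Background and related work}

\subsection{Block-sparse attention}

A tile consists of $R$ query rows that share their reads of $n$ blocks. The rows may be consecutive positions or the heads of a grouped-query layer. Write
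\[
W_{rb}=\sum_{j\in b}e^{q_r\cdot k_j/\sqrt d},\qquad Z_r=\sum_b W_{rb},\qquad
\alpha_{rb}=\frac{W_{rb}}{Z_r},\qquad o_r=\sum_b\alpha_{rb}v_{rb}.
\]
Here $v_{rb}$ is row $r$'s softmax average of the token values in block $b$, so $o_r$ is the dense output. A masked block has $W_{rb}=0$ and $v_{rb}=0$.

\subsection{Selectors and their guarantees}

\begin{itemize}
\item \textbf{Scoring.} Quest \citep{quest} and COBS \citep{cobs} improve the block summaries. COBS also derives the ranking by $\sum_r\alpha_{rb}$ that is appropriate when masses are known. We take the summaries as given. They enter only through the posterior.
\item \textbf{Feedback.} \citet{tv} and \citet{certify} continue reading until upper bounds on the unread mass certify the kept mass. The latter resumes the online softmax from its stored normaliser. Feedback from the normaliser is therefore an existing idea. Our concern is a rule whose cost is provably close to the least possible.
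\item \textbf{Sampling.} MagicPIG \citep{magicpig}, vAttention \citep{vattention} and SANTA++ \citep{santa} reweight sampled keys or groups of keys. vAttention combines a deterministic head with a sampled tail, as we do.
\item \textbf{Optimality.} \citet{li} proves that $\Theta(\varepsilon^{-2}\log(1/\delta))$ value reads are optimal for error $\varepsilon$ with failure probability $\delta$ when the weights are accessible. \citet{mips} prove tight and nearly tight retrieval bounds given exact inner-product search.
\end{itemize}
The last two are the closest optimality results we know. They concern one query, and their lower bounds come from particular hard instances. Our comparison holds separately for each posterior, with uncertain masses and shared reads. Known masses are the special case of a degenerate posterior.

\subsection{Costly information and sampling design}

\citet{weitzman} solved costly search when the reward is the largest value found. \citet{olszewski} studied how far that index rule extends to other rewards, and \citet{singla} treated combinatorial objectives. Our bids borrow the dual-ascent idea of \citet{jain}, which \citet{dhk} used adaptively for stochastic covering. Trade-offs between cost and rounds for covering appear in \citet{ghuge}.

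The sampling step uses Horvitz--Thompson weights \citep{ht}, winsorised at a level tied to the bias as in \citet{kokic}. For known bounds and unbiased estimators, the minimax design is given by \citet{aronow}. Matching a bias--variance programme by a two-point lower bound goes back to \citet{donoho}, and the divergence identity for adaptive reads is standard in bandit theory \citep{kaufmann}. The new part here is the search, which removes the $R$ unknown normalisers at a cost that every policy must pay up to a constant. We prove the forms of these tools that we need.

\section{Method}\label{sec:method}

The inputs are a price $c_b>0$ for each block, a weight $w_r\ge0$ for each row, and the marginal posterior law of each $W_{rb}$. Steps 1--3 form the \emph{search}. They start with $S=\emptyset$ and all rows \emph{active}, and repeat until no row is active. The search has an exponent $m\in\{1,2\}$. The \emph{kept-set router} uses $m=1$ and runs plain softmax on the final $S$. The \emph{full router} uses $m=2$ and continues to Steps 4--5.

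Throughout, $\Eb$ integrates over the posterior of one block with all other quantities held fixed, and $\E$ is the overall expectation.

\subsection{Step 1: forecast the normaliser}

Each active row sets $z_r$ to the largest solution of $F_r(S,z)=1/2$. We write
\[
Y_{rb}=\min\{1,W_{rb}/z_r\}.
\]

\paragraph{Why truncate.} The posterior mean of $Z_r$ can be dominated by a rare, huge block. The truncated forecast ensures that $Z_r<z_r$ with conditional probability at least $1/2$. A block that looks important at scale $z_r$ is then important at the true scale at least half the time.

\subsection{Step 2: bid for blocks}

Each active row bids $x_{rb}=w_r\,\Eb Y_{rb}^m$ on every unread block. Inactive rows keep their last scale and their last bids. All unread blocks with
\[
\sum_r x_{rb}\ge c_b
\]
are read in one batch and added to $S$.

\paragraph{The Gaussian case.} If $\log W_{rb}\sim\mathcal N(s_{rb},\tau^2)$, then with $y=s_{rb}-\log z_r$ and $\Phi$ the normal distribution function,
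\[
\Eb Y_{rb}^m=\Phi(y/\tau)+e^{my+m^2\tau^2/2}\,\Phi(-y/\tau-m\tau).
\]
This increases with $y$. For one row and equal prices, the search thus reads in score order and thresholds the gap $s_{rb}-\log z_r$. It makes no use of the gap between adjacent scores.

\subsection{Step 3: retire the rows whose forecast held}

Each active row evaluates $F_r(S,z_r)$ with the new $S$ and the old $z_r$. If the result is at least $1/4$, the row \emph{retires} and stays inactive for good. Otherwise it returns to Step 1, where its scale decreases and its bids can only increase. An empty batch retires every row, so the search ends within $n+1$ rounds.

\subsection{Step 4: design one sample of the remaining blocks}

Let $U=[n]\setminus S$ at the end of the search, and put $F_r=F_r(S,z_r)$ and $\bar F_r=\max\{F_r,1/4\}$. For $p\in[0,1]^U$, define $\beta_r\ge0$, $\ell_{rb}$ and $H_r$ by
\begin{equation}\label{eq:H}
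\beta_r=\sum_{b\in U}\Eb(Y_{rb}-\beta_rp_b)^+,\qquad
\ell_{rb}=\min\{Y_{rb},\beta_rp_b\},\qquad
H_r(p)=\beta_r^2+\sum_{b\in U}\frac{\Eb\ell_{rb}^2}{p_b}.
\end{equation}
The first equation has a unique root, since its right side is continuous and nonincreasing in $\beta_r$. When $p_b=0$ we read $\ell_{rb}/p_b$ as $0$. The part $\ell_{rb}$ will be reweighted, so $H_r$ is a squared bias plus a variance bound. Choose the lexicographically first $p$ attaining
\begin{equation}\label{eq:Psi}
\Psi=\min_{p\in[0,1]^U}\Bigl\{\sum_{b\in U}c_bp_b+\sum_r w_r\frac{H_r(p)}{\bar F_r^2}\Bigr\}.
\end{equation}
The objective is continuous and convex (Remark~\ref{rem:convex}).

\subsection{Step 5: sample and reweight}

Read each $b\in U$ independently with probability $p_b$. Set
\[
\widehat W_{rb}=\begin{cases}
W_{rb}& b\in S,\\
W_{rb}+(1/p_b-1)\,z_r\ell_{rb}& b\in U\text{ sampled},\\
0&\text{otherwise},
\end{cases}
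\qquad
\hat o_r=\frac{\sum_b\widehat W_{rb}v_{rb}}{\sum_b\widehat W_{rb}},
\]
with $\hat o_r=0$ if the denominator vanishes.

\section{Guarantees}

\subsection{Setup}

\textbf{Model.} We condition on the queries and on all the key summaries available to the selector. Let $K_b$ denote the key content of block $b$, and $K=(K_1,\dots,K_n)$.
\begin{itemize}[leftmargin=3em]
\item[\textbf{(A1)}] The $K_b$ are independent with known laws. Each $W_{rb}$ is a finite nonnegative measurable function of $K_b$, and $Z_r>0$ almost surely.
\item[\textbf{(A2)}] Token values lie in a Euclidean unit ball. A \emph{value law} is any conditional distribution of all the values given $K$. It is unknown to the policy.
\end{itemize}
No moments are assumed, and the masses of one block may be arbitrarily dependent across rows. Reading relevance as log-mass, the Gaussian posterior of \citet{rossi} satisfies (A1) at every noise level.

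Step 1 is well defined under (A1). The forecast is continuous and nonincreasing in $z$, and tends to $0$ as $z\to\infty$. By independence, each row has a block whose mass is almost surely positive, so the limit as $z\downarrow0$ is at least $1$.

\textbf{Policies.} A policy works in one or more \emph{rounds}. In each it reads a batch of blocks, chosen from its private coins and the keys and values already read. It then outputs arbitrary estimates $\hat o_r$. It knows the laws in (A1) and has unlimited computation. Any selector that fixes its reads from the scores is a one-round policy. This includes top-$k$, top-$p$ on estimated scores, and cutoff-margin gating.

\textbf{Metrics.} With suprema over value laws, and $c(A)=\sum_{b\in A}c_b$, let
\[
\cost(\pi)=\sup\E\,c(\text{blocks read}),\qquad
\err_r(\pi)=\sup\E\|\hat o_r-o_r\|^2,\qquad
J(\pi)=\cost(\pi)+\sum_rw_r\err_r(\pi).
\]
Each row thus has its own worst-case guarantee. For policies whose reads do not depend on values, we also use
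\[
\Jd(\pi)=\E\Bigl[c(\text{blocks read})+\sum_rw_r\sum_{b\text{ unread}}\alpha_{rb}\Bigr].
\]
For plain softmax on a set of positive mass, the worst-case output error is exactly twice the dropped mass \citep[see][]{tv}.

\subsection{Against every policy}

\textbf{Result.}

\begin{theorem}[output error]\label{thm:main}
There is an absolute constant $C$ such that, under (A1)--(A2), for all $n$, $R$, prices and weights,
\[
J(\text{\rm full router})\le C\,J(\pi)\qquad\text{for every policy }\pi.
\]
The router uses at most $9\ln R+11$ rounds in expectation.
\end{theorem}

\begin{corollary}[every row at once]\label{cor:rows}
For every policy $\pi$ with finite errors and every $\varepsilon>0$, some finite random mixture of full routers, differing only in their weights, has cost at most $C\cost(\pi)+\varepsilon$ and error at most $C\err_r(\pi)+\varepsilon$ in every row $r$.
\end{corollary}

\textbf{Read.} Varying the weights traces the whole frontier of cost against error, up to $C$ in each coordinate. The router uses only marginal laws, never consults values when choosing reads, and returns a weighted average. Knowledge of correlations between rows, value-dependent stopping and nonlinear estimation are therefore worth at most a constant factor together. The proofs are in Appendices~\ref{app:search} and~\ref{app:sample}.

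\subsection{With the softmax unchanged}

\textbf{Result.}

\begin{theorem}[dropped mass]\label{thm:drop}
Under (A1), $\Jd(\text{\rm kept-set router})\le24\,\Jd(\pi)$ for every policy $\pi$ whose reads do not depend on values. The router uses at most $9\ln R+10$ rounds in expectation.
\end{theorem}

\textbf{Read.} This version changes only the list of blocks given to the kernel. If it is run on overestimates of the truncated means that are accurate within a factor $\kappa$, the ratio is at most $24\kappa$ (Remark~\ref{rem:robust}).

\subsection{How much feedback is needed}

\textbf{Result.} Let $J^*=\inf_\pi J(\pi)$.

\begin{theorem}[rounds]\label{thm:rounds}
The following hold with equal prices, and also with $\Jd$ in place of $J$.
\begin{enumerate}[label=(\roman*)]
\item For each $R\ge2$ there is an instance of (A1) with $R^2$ blocks on which every policy using at most $t$ rounds in expectation, under every value law, has
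\[
\frac{J(\pi)}{J^*}\ge\frac{t\,(R^{1/(2t)}-1)}{4(2+\ln R)}\ge\frac{(\ln R)^2}{32\,t\,(2+\ln R)}.
\]
One-round policies have ratio at least $R/(2+\ln R)$.
\item For every $A$ there is a single-row instance with $\log W_b\sim\mathcal N(s_b,\tau^2)$ on which every one-round policy has $J(\pi)\ge AJ^*$.
\end{enumerate}
\end{theorem}

\textbf{Read.} By (i), the round counts of Theorems~\ref{thm:main} and~\ref{thm:drop} have the optimal order. By (ii), replacing the cutoff margin with a better statistic of the scores cannot give a constant-factor guarantee. The trigger has to see masses that were actually read. The proof is in Appendix~\ref{app:rounds}.

\subsection{Limitations}

\begin{enumerate}
\item \textbf{Constants.} The proof gives $C<1.5\times10^5$. Neither this constant nor $24$ has been optimised.
\item \textbf{The posterior.} Independence across blocks is essential to the proof. Without it, a negligible block could reveal the location of a heavy one. Our guarantees are expectations under the posterior, and do not replace the per-query certificates of \citet{li}.
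\item \textbf{Values.} Errors are worst-case over values. Cached value summaries are outside the model.
\item \textbf{Wall time.} We count reads and rounds, and do not charge for computing bids or solving \eqref{eq:Psi}. We report no experiments.
\end{enumerate}

\section*{Conclusion}

With independent block posteriors, one rule is within a constant of the best trade-off between reads and attention-output error, at every noise level and tile size. A row should ask for more budget when its normaliser falls short of its forecast. Logarithmically many rounds of this feedback are necessary and sufficient. The best constants and the case of correlated blocks remain open.

\appendix

\section{The search costs no more than any policy must pay}\label{app:search}

\subsection{A lower bound for all policies}

Let $\cF_t$ record the batches and keys read in the first $t$ search rounds, and let $\cF$ be the record at termination. These records contain no values.

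\begin{observation}[unread blocks are fresh]\label{obs:fresh}
(a) For any policy, the event that $b$ is read is determined by the coins and the contents of the other blocks. (b) Given the search record at any stopping time, the unread $K_b$ are independent with their original laws.
\end{observation}

For (a), a run does not depend on the content of $b$ until $b$ has been chosen. For (b), the event that the search reads a given sequence of batches and the stopping time occurs there depends only on the keys in those batches.

Write $K_{-b}$ for the keys of all blocks other than $b$, and define
\[
g_b=\sum_rw_r\,\E[\alpha_{rb}^m\mid K_{-b}],\qquad L_m=\sum_b\E\min\{c_b,g_b\}.
\]
This is the loss of an adviser who decides on each block after seeing all the others for free.

\begin{lemma}[leave-one-out bound]\label{lem:loo}
Every policy has $J(\pi)\ge L_2$. If its reads do not depend on values, then $\Jd(\pi)\ge L_1$.
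\end{lemma}

\begin{proof}
Fix a unit vector $\mathbf e$. Give every token of block $b$ the value $\epsilon_b\mathbf e$, with independent fair signs $\epsilon_b$. Given $K$, the coins and the signs read, the unread signs remain independent and fair. Their conditional variance gives
\begin{equation}\label{eq:signs}
\err_r(\pi)\ge\E\sum_{b\text{ unread}}\alpha_{rb}^2.
\end{equation}
So each objective, with its own $m$, is at least
\[
\sum_b\E\Bigl[c_b\one\{b\text{ read}\}+\one\{b\text{ unread}\}\sum_rw_r\alpha_{rb}^m\Bigr].
\]
By Observation~\ref{obs:fresh}(a) the indicators do not depend on $K_b$. Integrating over $K_b$ replaces the inner sum by $g_b$, and the bracket is then at least $\min\{c_b,g_b\}$.
\end{proof}

\subsection{Charging the bids}

Let $U_r$ be the unread set when row $r$ retires, and let $\eta_r=\sum_{b\in U_r}\Eb Y_{rb}^m$ at that row's final scale.

\begin{lemma}[the bids are affordable]\label{lem:pay}
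The search satisfies $\E\,c(S)\le2^{m+1}L_m$ and $\E\sum_rw_r\eta_r\le2^{m+1}L_m$.
\end{lemma}

\begin{proof}
\emph{Payments.} Let $P_b$ be the smaller of $c_b$ and the last total bid on $b$. A block that is read has $P_b=c_b$, so $c(S)\le\sum_bP_b$.

Now consider the rows with $b\in U_r$, and the last round in which one of them retires. The total bid on $b$ in that round includes all their final bids, and it is below $c_b$ because $b$ stayed unread. Bids never decrease, so these final bids sum to at most $P_b$. Summing over $b$ gives $\sum_rw_r\eta_r\le\sum_bP_b$. It remains to prove
\begin{equation}\label{eq:pay}
\E P_b\le2^{m+1}\,\E\min\{c_b,g_b\}.
\end{equation}

\emph{Increments.} Let $d_{rb}^t\ge0$ be the increase of row $r$'s bid on $b$ in round $t$, starting from a bid of $0$. It is zero once $r$ has retired or $b$ has been read. In the round in which $b$ is read, multiply these increments by a common factor in $(0,1]$ so that the cumulative total is exactly $c_b$. Then $d_{rb}^t$ is $\cF_{t-1}$-measurable and $\sum_{r,t}d_{rb}^t=P_b$.

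For a row active in round $t$, with scale $z_r^t$, let $A_r^t=\{Z_r<z_r^t\}$. If $A_r^t$ fails, the sum of the read terms $W_{rb}/z_r^t$ and the unread terms $\min\{1,W_{rb}/z_r^t\}$ is at least $1$. Its conditional mean at the start of the round is the forecast, $1/2$. Markov's inequality gives
\begin{equation}\label{eq:half}
\Pp(A_r^t\mid\cF_{t-1})\ge1/2.
\end{equation}

\emph{Comparison.} For every $z>Z_r$, the mass outside block $b$ is below $z$, and hence
\[
\E[\alpha_{rb}^m\mid K_{-b}]\ge\Eb\Bigl(\frac{W_{rb}}{W_{rb}+z}\Bigr)^m\ge2^{-m}\,\Eb\min\{1,W_{rb}/z\}^m.
\]
This holds pointwise for all such $z$ at once. Apply it at the last round $t$, if there is one, in which $r$ is active, $b$ is still available and $A_r^t$ holds. The bid in that round is at least the sum of the increments up to it. Summing over rows,
\[
g_b\ge2^{-m}\sum_{r,t}d_{rb}^t\one_{A_r^t}.
\]
The right side is at most $P_b\le c_b$, so it also bounds $\min\{c_b,g_b\}$ from below. Taking expectations and using \eqref{eq:half} proves \eqref{eq:pay}.
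\end{proof}

The last step uses only linearity of expectation across rows. This is why the constant is independent of $R$.

\begin{lemma}[number of rounds]\label{lem:rounds}
The search takes at most $9\ln R+10$ rounds in expectation.
\end{lemma}

\begin{proof}
Reading a batch $B$ replaces $\Eb Y_{rb}$ in \eqref{eq:forecast} by $W_{rb}/z_r\ge Y_{rb}$. An active row therefore stays active only if $\sum_{b\in B}(Y_{rb}-\Eb Y_{rb})<-1/4$. Given the past, this sum is centred, with variance at most $\sum_{b\in B}\Eb Y_{rb}\le1/2$. By Cantelli's inequality, the probability is at most $\frac{1/2}{1/2+1/16}=\frac89$.

The number $N$ of rounds thus satisfies $\Pp(N>t)\le\min\{1,R(8/9)^t\}$. Summing over $t\ge0$ gives $\E N\le\lceil\ln R/\ln(9/8)\rceil+9\le9\ln R+10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drop}}

Take $m=1$ and condition on the record when row $r$ retires. Put
\[
a=\sum_{b\notin U_r}W_{rb}/z_r,\qquad X=\min\Bigl\{1,\sum_{b\in U_r}W_{rb}/z_r\Bigr\}.
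\]
Then $X$ has conditional mean at most $\eta_r$, and retirement means $a+\eta_r\ge1/4$. Suppose $a>0$. The share of $U_r$ in row $r$ is at most $(1+a)X/(a+X)$, which is increasing and concave in $X$. By Jensen's inequality, its conditional mean is at most
\[
\frac{(1+a)\eta_r}{a+\eta_r}\le\frac{1+a}{\max\{a,1/4\}}\,\eta_r\le5\eta_r.
\]
If $a=0$, then $5\eta_r>1$ and the same bound holds. Later reads only reduce the dropped mass. Lemmas~\ref{lem:loo} and~\ref{lem:pay} now give
\[
\Jd(\text{router})\le4L_1+5\cdot4L_1\le24\,\Jd(\pi).
\]
Lemma~\ref{lem:rounds} gives the round count.\qed

\begin{remark}[miscalibration]\label{rem:robust}
Replace each function $z\mapsto\Eb\min\{1,W_{rb}/z\}$, in forecasts, bids and $\eta_r$, by a continuous nonincreasing function lying between it and $\kappa$ times it. Inequality \eqref{eq:half} and the bound $5\eta_r$ need only overestimates. The comparison in Lemma~\ref{lem:pay} loses a factor $\kappa$. The ratio is therefore at most $24\kappa$. We do not claim the logarithmic round count in this case.
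\end{remark}

\section{After the search, one sample is enough}\label{app:sample}

We show that $H_r/\bar F_r^2$ bounds the router's error from above. Evaluated at a competitor's read probabilities, it also bounds that competitor's error from below. Both statements carry a remainder for which the search has already paid. Here $m=2$.

\subsection{The remaining uncertainty in the normaliser}

At termination define
\[
M_r=\sum_{b\in S}\frac{W_{rb}}{z_r}+\sum_{b\in U}Y_{rb},\qquad
G_r=\{W_{rb}\le z_r\text{ for all }b\in U\},\qquad
\delta_r^2=(\bar F_r-F_r)^2+\sum_{b\in U}\Eb Y_{rb}^2.
\]
On $G_r$ we have $Z_r=z_rM_r$. Since $\E[M_r\mid\cF]=F_r$, Observation~\ref{obs:fresh}(b) and a union bound give
\begin{equation}\label{eq:conc}
\E[(M_r-\bar F_r)^2\mid\cF]\le\delta_r^2,\qquad \Pp(G_r^c\mid\cF)\le\delta_r^2.
\end{equation}

\begin{lemma}[remainder]\label{lem:delta}
$\E\sum_rw_r\delta_r^2\le8L_2$.
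\end{lemma}

\begin{proof}
Row $r$'s forecast was at least $1/4$ at retirement, and its scale has not changed since. Each later read replaced $\Eb Y_{rb}$ by at least $Y_{rb}$. Hence
\[
0\le\bar F_r-F_r\le\Bigl|\sum_{b\in U_r\setminus U}(Y_{rb}-\Eb Y_{rb})\Bigr|.
\]
Grouped by round, the sum is a martingale with at most $n+1$ steps, because each batch is chosen before its keys are seen. Within a batch its terms are conditionally independent. Its second moment is therefore at most $\E\sum_{b\in U_r\setminus U}\Eb Y_{rb}^2$. Thus $\E\delta_r^2\le\E\eta_r$, and Lemma~\ref{lem:pay} applies.
\end{proof}

\subsection{Two-sided control of the output error}

In the next two proofs we fix a row and drop its index. Expectations are conditional on $\cF$, and sums run over $U$.

\begin{lemma}[upper bound]\label{lem:upper}
Under every value law, Step 5 satisfies
\[
\E[\|\hat o_r-o_r\|^2\mid\cF]\le12\,H_r(p)/\bar F_r^2+388\,\delta_r^2.
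\]
\end{lemma}

\begin{proof}
Let $\xi_b$ indicate that $b$ is sampled. For vectors or scalars $u_b$ of norm at most $1$, which may depend on all keys and values, put
\[
D(u)=\sum_b\Bigl(\frac{\xi_b\ell_b}{p_b}-\ell_b\Bigr)u_b-\sum_b(1-\xi_b)(Y_b-\ell_b)u_b.
\]
Given keys and values, the first sum has independent centred terms. Its second moment is at most $\sum_b\Eb\ell_b^2/p_b$. The second sum has norm at most $\sum_b(Y_b-\ell_b)$, which has mean $\beta$ and variance at most $\delta^2$. Therefore $\E\|D(u)\|^2\le2(H+\delta^2)$.

On $G$ we have $D(u)=\sum_b(\widehat W_b-W_b)u_b/z$. The definition of $\hat o$ then gives $M(\hat o-o)=D(v)-D(1)\,\hat o$, also when its denominator vanishes. Since $\|\hat o\|\le1$ and $\|o\|\le1$, on $G$
\[
\bar F\,\|\hat o-o\|\le\|D(v)\|+|D(1)|+2|M-\bar F|.
\]
By \eqref{eq:conc}, the right side has second moment at most
\[
\bigl(2\sqrt{2(H+\delta^2)}+2\delta\bigr)^2\le12H+24\delta^2.
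\]
Divide by $\bar F^2\ge1/16$, and add $4\delta^2$ for the event $G^c$.
\end{proof}

\begin{lemma}[lower bound for adaptive policies]\label{lem:lower}
For every policy $\pi$ there is an $\cF$-measurable $p^\pi\in[0,1]^U$ such that $\E\sum_{b\in U}c_bp_b^\pi\le\cost(\pi)$ and, for every row $r$,
\[
\E\bigl[H_r(p^\pi)/\bar F_r^2\bigr]\le22\,\err_r(\pi)+1451\,\E\delta_r^2.
\]
\end{lemma}

\begin{proof}
\emph{A reference law common to all rows.} The search is a deterministic function of $K$, so a value law may depend on its outcome. Under $\Pp_0$, tokens in $S$ have value $0$, and tokens in $b\in U$ have value $\epsilon_b\mathbf e$, with independent fair signs. Define
\[
p_b^\pi=\Pp_0(\pi\text{ reads }b\mid\cF).
\]
The cost bound is immediate. Below, $p=p^\pi$, and $\beta,\ell_b,H$ are given by \eqref{eq:H} at this $p$.

\emph{An alternative for one row.} Put
\[
f_b=\min\{\beta,Y_b/p_b\}/\sqrt H\in[0,1],
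\]
where the minimum is $\beta$ if $p_b=0$. On records with $H=0$, set $f_b=0$; there is nothing to prove on those records. Otherwise, the identity $Y_b\min\{\beta,Y_b/p_b\}=\ell_b^2/p_b+\beta(Y_b-\ell_b)$ and \eqref{eq:H} give
\begin{equation}\label{eq:f}
\sum_b\Eb[Y_bf_b]=\sqrt H,\qquad
\sum_bp_b\,\Eb f_b^2=\frac1H\sum_b\frac{\Eb\ell_b^2}{p_b}\le1.
\end{equation}
Define $\Pp_1$ like $\Pp_0$, except that given $K$ the signs are independent with means $\frac{\sqrt3}{2}f_b$. Given $\cF$, each $f_b$ depends only on $K_b$. The pairs $(K_b,\epsilon_b)$, $b\in U$, are therefore conditionally independent under both laws.

\emph{The outputs differ.} Identify $o$ with its coordinate along $\mathbf e$. Let $T=\sum_bY_b\epsilon_b$ and $\Delta=\sqrt{3H}/(2\bar F)$. Under $\Pp_\theta$, for $\theta\in\{0,1\}$, the variable $T$ has mean $\theta\Delta\bar F$ and variance at most $\delta^2$. Also $\Delta\le1$, since $\sqrt H\le\sum_b\Eb Y_b\le\bar F$. On $G$ we have $T=Mo$, so
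\[
\bar F\,|o-\theta\Delta|\le|\bar F-M|+|T-\theta\Delta\bar F|.
\]
Off $G$ we have $|o-\theta\Delta|\le2$. By \eqref{eq:conc},
\begin{equation}\label{eq:sep}
\E_\theta(o-\theta\Delta)^2\le4\delta^2/\bar F^2+4\delta^2\le68\,\delta^2.
\end{equation}

\emph{The transcripts are close.} Let $\rho_0,\rho_1$ be the densities, given $\cF$, of the transcript of $\pi$, including its coins. Blocks in $S$ are identical under both laws, so
\[
\ln\frac{\rho_0}{\rho_1}=-\sum_b\one\{b\text{ read}\}\ln\Bigl(1+\tfrac{\sqrt3}{2}f_b\epsilon_b\Bigr).
\]
By Observation~\ref{obs:fresh}(a), each indicator is conditionally independent of $(K_b,\epsilon_b)$. Hence
\[
\mathrm{KL}(\rho_0\|\rho_1)=\sum_bp_b\,\Eb\bigl[-\tfrac12\ln(1-\tfrac34f_b^2)\bigr]
\le\ln2\sum_bp_b\,\Eb f_b^2\le\ln2,
\]
using convexity in $f_b^2$ and \eqref{eq:f}. Only the read probabilities under $\Pp_0$ appear, so the same $p^\pi$ serves every row.

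\emph{Two-point inequality.} Let $X$ be the coordinate of $\pi$'s estimate along $\mathbf e$. Pointwise minimisation, Cauchy--Schwarz and Jensen's inequality give, in turn,
\[
\E_0X^2+\E_1(X-\Delta)^2
\ge\Delta^2\!\int\!\frac{\rho_0\rho_1}{\rho_0+\rho_1}
\ge\frac{\Delta^2}{2}\Bigl(\int\!\sqrt{\rho_0\rho_1}\Bigr)^2
\ge\frac{\Delta^2}{2}e^{-\mathrm{KL}(\rho_0\|\rho_1)}
\ge\frac{3H}{16\bar F^2}.
\]
By \eqref{eq:sep}, the left side is at most $2\E_0(X-o)^2+2\E_1(X-o)^2+272\,\delta^2$. Now average over $\cF$. Both $\Pp_0$ and $\Pp_1$ come from value laws, so each mean squared error is at most $\err_r(\pi)$. Multiplying by $16/3$ completes the proof.
\end{proof}

\begin{remark}[the design programme]\label{rem:convex}
The root $\beta_r$ is continuous in $p$, and $\ell_{rb}^2/p_b\le\beta_r^2p_b$, so $H_r$ is continuous. Moreover, $H_r(p)$ is the minimum of
\[
\Bigl(\sum_b\Eb(Y_{rb}-h_b)\Bigr)^2+\sum_b\Eb h_b^2/p_b
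\]
over random variables $0\le h_b\le Y_{rb}$, with $h_b=0$ when $p_b=0$. To see this, bound the square below by its tangent at $\beta_r$ and minimise pointwise. The minimiser is $h_b=\ell_{rb}$, where the tangent bound is an equality. The displayed expression is jointly convex in $(h,p)$, so $H_r$ is convex.
\end{remark}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rows}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma=\E\sum_rw_r\delta_r^2$. The router's reads do not depend on values, so Lemma~\ref{lem:upper} gives
\[
J(\text{router})\le\E\,c(S)+12\,\E\Psi+388\,\Gamma.
\]
The vector $p^\pi$ is feasible in \eqref{eq:Psi}, so Lemma~\ref{lem:lower} gives $\E\Psi\le22J(\pi)+1451\,\Gamma$. By Lemmas~\ref{lem:loo}, \ref{lem:pay} and~\ref{lem:delta}, both $\E\,c(S)$ and $\Gamma$ are at most $8J(\pi)$. The theorem follows with
\[
C=8+12\cdot22+8\,(12\cdot1451+388)=142\,672.
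\]
Step 5 adds one round to the count in Lemma~\ref{lem:rounds}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rows}]
Associate with each policy the vector $y(\pi)=(\cost,\err_1,\dots,\err_R)$. Let $\mathcal K$ be the closure of the set of vectors that dominate a finite convex combination of full-router vectors. The vector of a mixture is at most the corresponding combination, so it suffices to show $Cy(\pi)\in\mathcal K$.

Otherwise, some linear functional $(\lambda,w)$ has infimum over $\mathcal K$ strictly above its value at $Cy(\pi)$. Its coefficients are nonnegative because $\mathcal K$ is upward closed. Since costs are nonnegative, a small increase of $\lambda$ preserves the strict inequality, so we may assume $\lambda>0$. The router with weights $w/\lambda$ then contradicts Theorem~\ref{thm:main}.
\end{proof}

\section{Feedback is necessary: proof of Theorem~\ref{thm:rounds}}\label{app:rounds}

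Both lower bounds use independent fair signs as values, together with \eqref{eq:signs}. They apply to $\Jd$ as well, because $\alpha_{rb}\ge\alpha_{rb}^2$.

\subsection{Logarithmically many rounds}

\emph{Construction.} Let all prices be $1$, and let $w_r=\Lambda=4R^3$. Each row has its own chain of $R$ blocks and has zero mass elsewhere. For $i<R$, block $i$ of a chain is independently \emph{hot} with probability $1/(i+1)$. Its mass is $\Lambda^{-i}$ if hot and $0$ otherwise. Block $R$ is never called hot and always has mass $\Lambda^{-R}$. The key content of a block is just its mass.

The first $k<R$ blocks of a chain contain no hot block with probability $1/(k+1)$. For any fixed set of $k$ blocks in the chain, this probability is at least $1/(k+1)$. The events $E_r$ that chain $r$ has no hot block are independent, each with probability $1/R$.

\emph{A sequential policy.} Read each chain up to its first positive mass and output that block's value. This takes $\sum_{k<R}1/(k+1)\le1+\ln R$ expected reads per row. The dropped mass is at most $1/\Lambda$ and the squared error at most $4/\Lambda^2$. So the optimum is at most $R(2+\ln R)$ for both objectives.

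\emph{Leaving a chain unfinished is expensive.} Fix a policy and a row $r$. For $i<R$, block $i$ is the only hot block of the chain with probability $1/(Ri)\ge R^{-2}$, and it then has share at least $1/2$. By Observation~\ref{obs:fresh}(a), its probability of being unread is the same given this event as given $E_r$. On $E_r$ itself, block $R$ has share $1$. Thus \eqref{eq:signs} gives
\begin{equation}\label{eq:unfinished}
w_r\err_r(\pi)\ge R\;\Pp(\text{chain }r\text{ is not fully read}\mid E_r).
\end{equation}

\emph{Finishing it quickly is expensive.} Fix the coins, the signs and the other chains. Run the policy with no hot block in chain $r$. Let $N\ge1$ be its number of rounds, and let $n_j$ count the blocks of this chain read by round $j$, with $n_0=0$. The true run makes the same $j$-th batch whenever none of those first $n_{j-1}$ blocks is hot. The expected number of reads in chain $r$ is therefore at least
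\[
\E\Bigl[\,\sum_{j=1}^N\frac{n_j-n_{j-1}}{n_{j-1}+1}\Bigm|E_r\Bigr].
\]
If $n_N=R$, the ratios $(n_j+1)/(n_{j-1}+1)$ have product $R+1$. By the AM--GM inequality, the sum is then at least $\varphi(N)$, where
\[
\varphi(x)=x\bigl((R+1)^{1/x}-1\bigr).
\]
This function is decreasing, and $\varphi(1)=R$. Adding \eqref{eq:unfinished} and summing over rows,
\[
J(\pi)\ge\sum_r\E[\varphi(N)\mid E_r]\ge R\,\E\bigl[\varphi(N)\one_{\bigcup_rE_r}\bigr].
\]
For a one-round policy the middle expression is $R^2$. In general, $\Pp(\bigcup_rE_r)\ge1-1/e$ and $\Pp(N\le2t)\ge1/2$, so both events hold with probability at least $1/2-1/e>1/8$. Hence $J(\pi)\ge R\varphi(2t)/8$. Dividing by $R(2+\ln R)$ gives the first inequality of (i), and $e^x-1\ge x^2/2$ for $x\ge0$ gives the second.\qed

\subsection{One round fails under Gaussian noise}

Take one row of weight $1$ and blocks $0,\dots,n$, with $\log W_b=s_b+\tau\zeta_b$ for independent standard normals $\zeta_b$. Fix $x>0$ and set
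\[
s_0=\tau(\sqrt{2\ln n}+x),\qquad s_1=\dots=s_n=0,\qquad c_b=\Phi(-x)/n.
\]
Let first $\tau\to\infty$ and then $n\to\infty$. In the first limit, the softmax concentrates on the largest mass. In the second, $\max_{b\ge1}\zeta_b-\sqrt{2\ln n}\to0$ in probability. Hence $\sum_{b\ge1}\E\alpha_b^2\to\Pp(\zeta_0+x<0)=\Phi(-x)$.

The reads of a one-round policy are independent of $K$. By \eqref{eq:signs} and symmetry, every such policy has
\[
J(\pi)\ge\sum_{b\ge1}\min\{c_b,\E\alpha_b^2\}
=\min\Bigl\{\Phi(-x),\sum_{b\ge1}\E\alpha_b^2\Bigr\}\longrightarrow\Phi(-x).
\]
Compare the policy that reads block $0$, reads all the others exactly when $\zeta_0+x<1$, and runs softmax on what it has read. Its cost tends to $\Phi(-x)\Phi(1-x)$. Its expected squared error and dropped mass are at most $4\,\E[(1-\alpha_0)\one\{\zeta_0+x\ge1\}]$, which tends to $0$. The limiting ratio is thus at least $1/\Phi(1-x)$. Choosing $x$, then $n$, then $\tau$ large enough proves (ii).\qed

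\begin{thebibliography}{99}\small

\bibitem[Aronow and Lopatto(2026)]{aronow}
P.~M. Aronow and P.~Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

\bibitem[arXiv:2612.21620(2026)]{certify}
Can sparse attention prove what it keeps? Coarse-to-fine mass bounds for memory-constrained long-context inference. arXiv:2612.21620, 2026.

\bibitem[Chen et~al.(2025)]{magicpig}
Z.~Chen, R.~Sadhukhan, Z.~Ye, et~al. MagicPIG: LSH sampling for efficient LLM generation. \emph{ICLR}, 2025.

\bibitem[Desai et~al.(2026)]{vattention}
A.~Desai, K.~K. Agrawal, S.~Yang, et~al. vAttention: Verified sparse attention. \emph{ICLR}, 2026. arXiv:2510.05688.

\bibitem[Deshpande et~al.(2014)]{dhk}
A.~Deshpande, L.~Hellerstein and D.~Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. \emph{SODA}, 2014.

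\bibitem[Donoho and Liu(1991)]{donoho}
D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II and III. \emph{Annals of Statistics}, 19(2), 1991.

\bibitem[Ghuge et~al.(2021)]{ghuge}
R.~Ghuge, A.~Gupta and V.~Nagarajan. The power of adaptivity for stochastic submodular cover. \emph{ICML}, 2021.

\bibitem[Horvitz and Thompson(1952)]{ht}
D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{JASA}, 47(260), 1952.

\bibitem[Jain and Vazirani(2001)]{jain}
K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{Journal of the ACM}, 48(2), 2001.

\bibitem[Kaufmann et~al.(2016)]{kaufmann}
E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.

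\bibitem[Kokic and Bell(1994)]{kokic}
P.~N. Kokic and P.~A. Bell. Optimal winsorizing cutoffs for a stratified finite population estimator. \emph{Journal of Official Statistics}, 10(4), 1994.

\bibitem[Lee et~al.(2026)]{santa}
K.~Lee, C.~Z. Pratt, R.~Fang, et~al. SANTA++: Sampling attention through representative keys. arXiv:2609.35629, 2026.

\bibitem[Li(2026)]{li}
R.~Li. Certified sparse attention via perturbed retrieval. arXiv:2610.24991, 2026.

\bibitem[Olszewski and Weber(2015)]{olszewski}
W.~Olszewski and R.~Weber. A more general Pandora rule? \emph{Journal of Economic Theory}, 160, 2015.

\bibitem[Rossi(2026)]{rossi}
T.~Rossi. Uncertainty-gated selection for block-sparse attention. arXiv:2607.07724, 2026.

\bibitem[Singla(2018)]{singla}
S.~Singla. The price of information in combinatorial optimization. \emph{SODA}, 2018.

\bibitem[Tang et~al.(2024)]{quest}
J.~Tang, Y.~Zhao, K.~Zhu, G.~Xiao, B.~Kasikci and S.~Han. Quest: Query-aware sparsity for efficient long-context LLM inference. \emph{ICML}, 2024.

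\bibitem[Tian et~al.(2026)]{cobs}
A.~Tian, A.~Ghai, S.~Neelam, Z.~Vasania and A.~Mishra. COBS: Cumulant order block sparse attention. arXiv:2607.09052, 2026.

\bibitem[Tzachristas et~al.(2025)]{tv}
G.~Tzachristas, L.~Deng, I.~Tzachristas, G.~Zhang and R.~Chen. A mathematical theory of top-$k$ sparse attention via total variation distance. arXiv:2512.07647, 2025.

\bibitem[Weitzman(1979)]{weitzman}
M.~L. Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 47(3), 1979.

\bibitem[Zharkov et~al.(2026)]{mips}
S.~Zharkov, K.~Singal, A.~Padaki and A.~Andoni. Attention via black-box vector search. arXiv:2610.10135, 2026.

\end{thebibliography}
\end{document}
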